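# Distributed Ranking without Cross-Machine Pairs: Minimax Rates under Arbitrary Data Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed least squares ranking, with or without communication, compares two labels only when they are stored on the same machine. We determine what this costs when the machines have arbitrary, possibly disjoint, input distributions. For $N$ observations, $m\ge2$ machines and a Sobolev kernel of integer order $s>d/2$ on $[0,1]^d$, the minimax excess ranking risk under the worst split is of exact order
$$N^{-\frac{2s}{2s+d}}+\min\{1,m^2/N\}^{1-\frac1{2s}}.$$
A global ranking can therefore be learned from every split if and only if $m=o(\sqrt N)$. We also find the exact order for machines of equal size. It has a phase transition at $s=d$, where a logarithm appears if $d\ge 2$. One linear estimator, which does not know the input distributions, attains both rates.

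## Introduction

Kernel methods are often distributed by dividing the sample among local machines, and exchanging gradients allows more machines to take part (Lin, Wang, and Zhou 2020; Yin et al. 2021). Chen, Li, and Pan (2019) and Chen et al. (2021) brought these ideas to ranking with the algorithms DLSRank and DLSRank-C. Their training flows read the labels only through differences within a machine. Adding a different constant to the labels of each machine changes nothing, however many rounds are run. This is useful when each machine is a reviewer with a personal baseline. Yet the output must order all items. We therefore ask: *how well can a global ranking be learned if items on different machines are never compared, and we cannot control which machine holds which items?*

The analyses of DLSRank and DLSRank-C assume that all machines sample one distribution. In that setting, Vogel et al. (2019) compute the variance caused by missing pairs in a U-statistic, and Zhang, Zhu, and Yang (2026) show that local pairs suffice for linear rank regression. Other methods move observations in order to create the missing pairs (Colin et al. 2026). Our problem is also a nonparametric regression with group fixed effects (Henderson, Carroll, and Li 2008), where the analyses known to us assume enough variation of the inputs within groups. For finitely many items or groups, errors are governed by the Laplacian of a connected comparison graph (Hendrickx, Olshevsky, and Saligrama 2019; Jochmans and Weidner 2019). None of these results covers machines with disjoint supports, which are linked only by the smoothness of the score.

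This paper assumes no overlap between machines and proves matching upper and lower bounds for every $m$. To our knowledge, neither the rates nor the consistency threshold were known. We first bound the risk by a resistance between machines. For arbitrary sizes, we control this resistance by an interpolation inequality for functions that nearly take only $m$ values, followed by Foster's theorem on electrical networks. For equal sizes, we use an isoperimetric argument at many scales.

## Ranking from Within-Machine Pairs

### Splits and Minimax Risk

Let $\mathcal X=[0,1]^d$ and let $s>d/2$ be an integer. Let $\mathcal H_K=H^s(\mathcal X)$, with $\|f\|_K^2\asymp\|f\|_2^2+|f|_s^2$, where $|f|_s$ is the $L^2$ norm of the derivatives of order $s$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $s$ and $K$. Unmarked integrals, inner products and variances refer to Lebesgue measure.

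Machine $j\in\{1,\dots,m\}$ stores a set $D_j$ of $n_j\ge2$ observations with input distribution $\rho_j$. Put $N=\sum_jn_j$ and $\pi_j=n_j/N$, and let $p_j$ be the density of $\pi_j\rho_j$. We call $(n_j,\rho_j)_{j\le m}$ a *split* if $m\geq 2$ and the pooled density satisfies
$$\tfrac12\le p:=\textstyle\sum_jp_j\le2 .$$
The labels are $y=f_\rho(x)+\epsilon$ with $\|f_\rho\|_K\le1$. All inputs and noises are independent, and $\epsilon$ is standard Gaussian. The upper bounds use only its mean and variance.

The ranking risk is $\mathcal E(f)=\mathbb E\,(y-y'-f(x)+f(x'))^2$, for two independent observations with input density $p$. Hence
$$\mathcal E(f)-\mathcal E(f_\rho)=2\operatorname{Var}_p(f-f_\rho)\asymp\operatorname{Var}(f-f_\rho).$$

Let $Y\in\mathbb R^N$ be the label vector and $S:\mathcal H_K\to\mathbb R^N$ the sampling operator. Let $W$ be the orthogonal projection that subtracts each machine's mean. A *within-machine estimator* is any measurable function of all the inputs and $WY$. Define
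$$\mathfrak R(N,m)=\sup_{\text{splits}}\ \inf_{\hat f}\ \sup_{\|f_\rho\|_K\le1}\mathbb E\big[\mathcal E(\hat f)-\mathcal E(f_\rho)\big],$$
where $\hat f$ ranges over within-machine estimators. When $m$ divides $N$, define $\mathfrak R_=(N,m)$ likewise over splits with all $n_j=N/m$.

This class contains DLSRank and every iterate of the DLSRank-C training flow. That flow averages local gradients, which omits the cross-machine pairs in the gradient of the pooled empirical risk. If labels are comparable across machines, sending their means restores the missing information. If each machine has an unknown offset, the restriction is part of the problem.

### The Estimator

Let
$$\tilde f=\arg\min_{f\in\mathcal H_K}\big\{\|W(Y-Sf)\|^2+\|f\|_K^2\big\},\qquad \hat f=\Pi\tilde f. \tag{1}$$
Here $\Pi$ is the $L^2$ projection onto mean-zero piecewise polynomials of degree less than $s$, on the grid with $\lceil N^{1/(2s+d)}\rceil$ cubes per side.

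For equal sizes, $\tilde f$ is the fixed point of the DLSRank-C training flow with $\lambda=2/N$. We do not claim that its Newton-Raphson iteration converges for every split. Gradient descent with a small step does converge to $\tilde f$, and uses only local gradients. Undersmoothing a first stage is a known device (Rice 1986; Kim and Wang 2026).

## Approximation Analysis

### Reduction to a Resistance

For $f\in\mathcal H_K$ and $b\in\mathbb R^m$, define
$$J(f,b)=\sum_j\int(f-b_j)^2p_j+\frac1N\|f\|_K^2,$$
$$R_{jk}=\sup_{(f,b)\neq0}\frac{(b_j-b_k)^2}{J(f,b)},\qquad\Gamma=\sum_{j,k}\pi_j\pi_kR_{jk}.$$
We write $J$ for $J(f,b)$. Since $p\ge1/2$, the functions $u=\min_j|f-b_j|$ and $v_b=\sum_jb_jp_j/p$ satisfy
$$\|u\|_2^2\le2J,\qquad\|f-v_b\|_2^2\le2J. \tag{2}$$

The first lemma uses a standard chaining argument for empirical norms (van de Geer 2014).

**Lemma 1** *There is a function $Z$ of the inputs, with $\mathbb EZ\lesssim1$, such that for all $f\in\mathcal H_K$,*
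$$N\min_bJ(f,b)\le Z\big(\|WSf\|^2+\|f\|_K^2\big).$$

**Proof:** Form $\lfloor n_j/2\rfloor\ge n_j/3$ disjoint pairs on machine $j$. For the $k$-th pair $(x,x')$, put $\xi_k(f)=(f(x)-f(x'))/\sqrt2$, and let $V(f)=\sum_k\mathbb E\xi_k(f)^2$. The $\xi_k$ are independent, and
$$\sum_k\xi_k(f)^2\le\|WSf\|^2,\qquad N\min_bJ(f,b)\le3V(f)+\|f\|_K^2.$$
For $t\ge1$, let $F_t=\{f:\|f\|_K\le1,\ V(f)\le t\}$ and $U_t=\sup_{F_t}|\sum_k\xi_k(f)^2-V(f)|$. The variable $U_t$ is bounded. For $f,g\in F_t$,
$$\sum_k\big(\xi_k(f)^2-\xi_k(g)^2\big)^2\le8(t+U_t)\|f-g\|_\infty^2 .$$
The unit ball of $H^s$ has sup-norm metric entropy $O(\varepsilon^{-d/s})$ (Birman and Solomjak 1967). Its entropy integral is finite because $d<2s$. Symmetrization and the fourth-moment form of Dudley's inequality give $\mathbb EU_t^4\lesssim\mathbb E(t+U_t)^2$. Thus $\mathbb EU_t^4\lesssim t^2$ and $\mathbb P(U_t>t/2)\lesssim t^{-2}$.

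Suppose $U_t\le t/2$. If $V(f)>t\|f\|_K^2$, rescaling to $V(f)=t$ shows that $V(f)\le2\sum_k\xi_k(f)^2$. So every $f$ satisfies $V(f)\le2\|WSf\|^2+t\|f\|_K^2$. The smallest admissible $Z$ therefore has $\mathbb P(Z>6t)\lesssim t^{-2}$. □

**Lemma 2** *For every split, the estimator (1) satisfies*
$$\mathbb E\big[\mathcal E(\hat f)-\mathcal E(f_\rho)\big]\lesssim N^{-\frac{2s}{2s+d}}+\Gamma/N.$$

**Proof:** Put $T=S^*WS+I$, so that $\tilde f-f_\rho=T^{-1}S^*W\epsilon-T^{-1}f_\rho$. Given the inputs, for any $g\in\mathcal H_K$,
$$\mathbb E\langle g,\tilde f-f_\rho\rangle_K^2\le\langle g,T^{-1}(T-I)T^{-1}g\rangle_K+\|T^{-1}g\|_K^2=\sup_{f\ne0}\frac{\langle g,f\rangle_K^2}{\langle f,Tf\rangle_K}.$$
Let $(\varphi_i)$ be an orthonormal basis of the range of $\Pi$. It has $O(N^{d/(2s+d)})$ elements, and
$$\operatorname{Var}(\hat f-f_\rho)=\operatorname{Var}(f_\rho-\Pi f_\rho)+\sum_i\langle\varphi_i,\tilde f-f_\rho\rangle^2.$$
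The first term is $O(N^{-2s/(2s+d)})$ by the Bramble-Hilbert lemma. Let $J_*(b)=\min_fJ(f,b)$, a positive definite quadratic form. By Lemma 1 and (2),
$$\mathbb E\langle\varphi_i,\tilde f-f_\rho\rangle^2\lesssim\frac1N\sup_{f,b}\frac{\langle\varphi_i,f\rangle^2}{J(f,b)}\lesssim\frac1N\Big(1+\sup_b\frac{\langle\varphi_i,v_b\rangle^2}{J_*(b)}\Big). \tag{3}$$
Let $B$ be a centered Gaussian vector whose covariance is the inverse of the matrix of $J_*$. Every linear form $\Lambda$ satisfies $\sup_b\Lambda(b)^2/J_*(b)=\mathbb E\Lambda(B)^2$. By the inequalities of Bessel and Jensen, the last suprema in (3) sum to at most
$$\mathbb E\operatorname{Var}(v_B)\le\mathbb E\sum_{j,k}\pi_j\pi_k(B_j-B_k)^2=\Gamma.\qquad\square$$

**Remark 1** If all $\rho_j$ coincide, then $v_b$ is constant and the last supremum in (3) vanishes. The estimator (1) then attains the centralized rate $N^{-2s/(2s+d)}$ even with two observations per machine.

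For a lower bound, take all $\rho_j$ uniform. The classical argument for nonparametric regression (Stone 1982), with bumps of integral zero, gives
$$\mathfrak R,\ \mathfrak R_=\gtrsim N^{-\frac{2s}{2s+d}}. \tag{4}$$
Our other lower bounds come from the next lemma.

**Lemma 3** *For every split and every $(f,b)\ne0$, the minimax excess risk of within-machine estimators is at least $c\operatorname{Var}(f)/(NJ)$.*

**Proof:** The functions $f_\pm=\pm f/\sqrt{NJ}$ lie in the unit ball. Since $\|WSf\|^2\le\sum_j\sum_{x\in D_j}(f(x)-b_j)^2$, the Kullback-Leibler divergence between the two laws of the inputs and $WY$ is
$$\tfrac12\mathbb E\|WS(f_+-f_-)\|^2\le2.$$
Every test between them has maximal error probability at least $e^{-2}/4$ (Tsybakov 2009, Theorem 2.2). Apply this to the test that picks the $f_\pm$ nearer to the estimator in the seminorm $\operatorname{Var}^{1/2}$. □

### Machines of Arbitrary Size

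For $m\le\sqrt N$, put $w=(m^2/N)^{1/(2s)}\le1$. The next lemma says that a smooth function which nearly takes only $m$ values has a small gradient. Its proof uses the primitive $\Phi$ in the manner of Modica and Mortola (1977).

**Lemma 4** *If $m\le\sqrt N$, then $(w/m)^2\|\nabla f\|_2^2\lesssim J(f,b)$ for all $f$ and $b$.*

**Proof:** Let $\Phi(z)=\int_0^z\min_j|t-b_j|\,dt$. The $b_j$ cut any interval into at most $m+1$ pieces, and a piece of length $l$ contributes at least $l^2/4$. Hence $(z-z')^2\le8m|\Phi(z)-\Phi(z')|$. The $L^1$ Poincaré inequality gives
$$\operatorname{Var}(f)\le4m\iint|\Phi(f(x))-\Phi(f(x'))|\,dx\,dx'\lesssim m\int u|\nabla f|\le m\|u\|_2\|\nabla f\|_2 .$$
Insert this in the standard inequality $\|\nabla f\|_2^2\lesssim\operatorname{Var}(f)+|f|_s^2$ and absorb the gradient. We get $\|\nabla f\|_2^2\lesssim m^2\|u\|_2^2+|f|_s^2$, which does not involve the split. Rescale it to the grid cubes of side $1/\lceil1/w\rceil$ and sum:
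$$w^2\|\nabla f\|_2^2\lesssim m^2\|u\|_2^2+w^{2s}|f|_s^2\lesssim m^2J.\qquad\square$$

For a connected weighted graph on $m$ vertices with energy $Q(b)=\sum_{j<k}c_{jk}(b_j-b_k)^2$, the effective resistance is $r_{jk}=\sup_b(b_j-b_k)^2/Q(b)$. It is a metric (Klein and Randić 1993), and $\sum_{j<k}c_{jk}r_{jk}=m-1$ (Foster 1949). The form $J$ is not a graph energy, but Lemma 4 shows that it dominates one.

**Lemma 5** *If $m\le\sqrt N$, then $\Gamma\lesssim m^2/w$ for every split.*

**Proof:** Divide $\mathcal X$ into cubes of side $1/L$, where $L=\lceil m/w\rceil\ge2$. Write $P\sim P'$ for cubes sharing a face, and let $\nu_P(j)=\int_Pp_j/\int_Pp$. Then
$$Q(b)=L^{-d}\sum_{P\sim P'}\sum_{j,k}\nu_P(j)\nu_{P'}(k)(b_j-b_k)^2$$
is the energy of a connected graph on the machines. Let $\bar f$ be the mean of $f$ on $P\cup P'$. The contribution of $P\sim P'$ to $Q(b)$ is at most
$$4\sum_j\int_{P\cup P'}(b_j-\bar f)^2p_j\lesssim\sum_j\int_{P\cup P'}(f-b_j)^2p_j+L^{-2}\int_{P\cup P'}|\nabla f|^2,$$
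by the Poincaré inequality. Lemma 4 gives $Q(b)\lesssim J(f,b)$, so $R_{jk}\lesssim r_{jk}$.

Put $r(P,P')=\sum_{j,k}\nu_P(j)\nu_{P'}(k)r_{jk}$. This inherits the triangle inequality, and Foster's identity reads
$$\sum_{P\sim P'}r(P,P')=(m-1)L^d.$$
We now use canonical paths (Diaconis and Stroock 1991). Join distinct cubes by correcting their coordinates in order, and join a cube to itself through a neighbor. Each adjacent pair is used $O(L^{d+1})$ times. Since $\pi_j\le2L^{-d}\sum_P\nu_P(j)$,
$$\Gamma\lesssim L^{-2d}\sum_{P,P'}r(P,P')\lesssim L^{1-d}\sum_{P\sim P'}r(P,P')\le Lm\lesssim m^2/w.\qquad\square$$

From now on, fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Theorem 1** *For all $2\le m\le N/2$,*
$$\mathfrak R(N,m)\asymp N^{-\frac{2s}{2s+d}}+\min\{1,m^2/N\}^{1-\frac1{2s}},$$
*and the estimator (1) attains this order.*

**Proof:** For $m\le\sqrt N$, the upper bound follows from Lemmas 2 and 5. For larger $m$, note that $\pi_j(b_j-\int f\,d\rho_j)^2\le J$ and $\|f\|_\infty^2\lesssim NJ$. Hence $\Gamma\lesssim N$, and Lemma 2 again applies.

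For the lower bound, we cut $\mathcal X$ into slabs of widths $n_j/N$ along $x_1$ and take $\rho_j$ uniform on slab $j$. First let every $n_j$ be $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$. With $f(x)=x_1$ and $b_j$ the slab midpoints, $J\lesssim m^{-2}+N^{-1}$. Lemma 3 gives
$$\mathfrak R,\ \mathfrak R_=\gtrsim\min\{1,m^2/N\}. \tag{5}$$

By (4) and (5), it remains to treat $N\ge36$ and $m\le\sqrt N$. As $w\ge m/\sqrt N$, we have $n:=\lfloor Nw/(3m)\rfloor\ge2$. Put $z_i=(\lfloor N/3\rfloor+in)/N$ and cut at $z_1,\dots,z_{m-1}$. Take
$$f(x)=\psi\Big(\frac{x_1-z_0}{z_m-z_0}\Big),\qquad b_1=0,\qquad b_j=\psi(j/m)\quad(j\ge2).$$
Here $1/4\le z_0<z_m\le2/3$ and $z_m-z_0\asymp w$, so $\operatorname{Var}(f)\gtrsim1$. On slab $j$, the difference $f-b_j$ is $O(1/m)$ and vanishes unless $z_0\le x_1\le z_m$. Thus
$$J\lesssim w/m^2+w^{1-2s}/N=2w/m^2.$$
Lemma 3 gives $\mathfrak R\gtrsim m^2/(Nw)=(m^2/N)^{1-1/(2s)}$. □

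**Remark 2** Consistency over all splits holds exactly when $m=o(\sqrt N)$, whatever the smoothness and dimension. If $m^2/N\to\infty$, the divergence between the scores $\pm cx_1$ on equal slabs tends to zero, so a ranking cannot be told from its reverse. The centralized rate survives exactly when
$$m\lesssim N^{\frac{2s(d-1)-d}{2(2s-1)(2s+d)}}.$$
For $s=d=2$ this is $m\lesssim N^{1/18}$. For $d=1$, two machines already lower the rate to $N^{-1+1/(2s)}$, the rate for estimating a Sobolev function at one point (Donoho and Low 1992).

### Machines of Equal Size

The hardest split above crowds small machines into a thin layer. Chen et al. (2021) analyze DLSRank-C with $n_j=N/m$, so we ask whether equal sizes help. Define
$$\eta=N^{-\frac1{2s}}\times\begin{cases}m^{1/d}\log_2m,&s=d\ge2,\\ m^{1/\min\{s,d\}},&\text{otherwise.}\end{cases}$$
In Lemmas 6 and 7 we assume $\pi_j=1/m$ and $s\ge\max\{d,2\}$. The idea is that a small $J$ forces $f$ to have many plateaus of volume at least of order $1/m$, and passing between plateaus has a cost.

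**Clusters.** Fix $(f,b)$ and put $a=\max_jb_j-\min_jb_j$. Suppose that exactly $\kappa\ge1$ gaps between consecutive sorted $b_j$ exceed $1$. These gaps separate $\kappa+1$ clusters. Let $H_0<\dots<H_\kappa$ be the closed $\frac14$-neighborhoods of their convex hulls, and set
$$G=\mathbb R\setminus\textstyle\bigcup_iH_i,\qquad\Theta=a/\kappa\ge1.$$
Consecutive $H_i$ are more than $1/2$ apart, and $\sum_i|H_i|\le a$.

Call $i$, and $H_i$, *good* if the average of $|H_k|$ over every interval of indices containing $i$ is at most $20\Theta$. The other indices can be covered, with overlap at most two, by intervals of larger average. So there are at most $\kappa/10$ of them. An interval $V\subset\mathbb R$ meets at most $1+2|V\cap G|$ of the $H_k$. If one of those is good, then
$$|V|\lesssim\Theta\,(1+|V\cap G|). \tag{6}$$

**Lines.** A *line* $\ell$ is a unit segment in $\mathcal X$ parallel to an axis. Let $d\ell$ be $(d-1)$-dimensional Lebesgue measure on lines, summed over the $d$ directions; for $d=1$ it is a unit mass. On almost every line, $f$ belongs to $H^s(0,1)$. Put $h=1/\lceil N^{1/(2s)}\rceil$. For a segment $I$ of such a line, define
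$$e(I)=|\{x\in I:f(x)\in G\}|+h^{2s}\int_I|f^{(s)}|^2,\qquad g(I)=|f(I)\cap G|.$$
Since $u>1/4$ wherever $f\in G$, (2) gives $\int e(\ell)\,d\ell\lesssim J$. Partition every line into consecutive *cells* of length $h$.

**Lemma 6** *There is a constant $c_1\in(0,1]$ such that the following hold.*

*(i) If $|I|\ge h$, $g(I)\ge1/4$ and $f(I)$ meets a good $H_i$, then*
$$e(I)\gtrsim\Theta^{-1}\min\{|I|,\,h\,g(I)^{1/s}\},\quad\text{and in particular}\quad e(I)\ge c_1h/\Theta.$$

*(ii) Call a cell $I_0$ quiet if $e(I_0)<c_1h/\Theta$. If $g(I)\ge1/4$ and $I$ contains a quiet cell $I_0$ whose image meets a good $H_i$, then $e(I)\gtrsim\Theta^{-2}h\,g(I)^{1/s}$.*

**Proof:** On any segment $U$ we have the standard interpolation inequality
$$|U|^k\sup_U|f^{(k)}|\lesssim|f(U)|+|U|^{s-1/2}\|f^{(s)}\|_{L^2(U)},\qquad1\le k<s. \tag{7}$$

(i) Write $g=g(I)$ and $r=\min\{|I|,hg^{1/s}\}$. By (6), $|f(I)|\lesssim\Theta g$. Divide $I$ into segments $U$ of length between $r/2$ and $r$, and put $\gamma_U=|\{x\in U:f(x)\in G\}|\le r$. By (7) and $r^s\le h^sg$,
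$$g\le\sum_U\gamma_U\sup_U|f'|\lesssim\frac gr\sum_U\big(\Theta\gamma_U+\gamma_U^{1/2}h^s\|f^{(s)}\|_{L^2(U)}\big)\lesssim\frac{\Theta g}{r}\,e(I).$$

(ii) By (i), $g(I_0)<1/4$. Then (6) and (7) give $h^k|f^{(k)}|\lesssim\Theta$ on $I_0$ for $1\le k<s$. Put $\alpha=e(I)/h$ and $\beta=|I|/h\ge1$. Taylor's formula at a point of $I_0$ yields
$$g(I)\le|f(I)|\lesssim\Theta\beta^{s-1}+\beta^{s-1/2}\alpha^{1/2}.$$
By (i), either the claim holds or $\beta\lesssim\Theta\alpha$. In the second case $g(I)\lesssim\Theta(\Theta\alpha)^s$, which also gives the claim. □

We use the inequality of Loomis and Whitney (1949), combined with the arithmetic-geometric mean inequality, in this form: the lines meeting a set $E$ of positive volume have measure at least $d|E|^{1-1/d}$.

**Lemma 7** *With the notation above, $\Theta^2J\gtrsim(\kappa/m)^{3/2}\min\{1,\eta\}$.*

**Proof:** We may assume $\Theta J\le c_2\kappa/m$ for a small constant $c_2$, since otherwise the claim holds. Let
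$$A_i=\{x:\operatorname{dist}(f(x),H_i)\le\tfrac14\},$$
$$E_i=\{x:f(x)\in H_i\text{ and the }d\text{ cells through }x\text{ are quiet}\}.$$
The $A_i$ are disjoint. A point of $A_i\setminus E_i$ has $f(x)\in G$ or lies in a cell that is not quiet. Hence $\sum_i|A_i\setminus E_i|\lesssim\Theta J$. Also, for $b_j$ in cluster $i$,
$$1/m\le2|A_i|+4\int(f-b_j)^2p_j.$$
Put $\varepsilon=(1-2^{-1/d})/2$. For small $c_2$, these two bounds show that at most $\kappa/10$ indices have $|A_i|<1/(4m)$ or $|A_i\setminus E_i|>\varepsilon/(4m)$. At most one index has $|A_i|>1/2$. So there is a set $\mathcal I$ of at least $4\kappa/5$ good indices with
$$\frac1{4m}\le|A_i|\le\frac12,\qquad|E_i|\ge(1-\varepsilon)|A_i|.$$

On a line $\ell$, list in order the cells that meet $\bigcup_{i\in\mathcal I}E_i$. They are quiet, so by Lemma 6(i) each meets only one $E_i$. Let $i_1,i_2,\dots$ be these indices, and put $\Delta_r=|i_{r+1}-i_r|$. The segment spanned by two successive listed cells has $g\ge\Delta_r/2$, and these segments overlap at most twice. Lemma 6(ii) gives
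$$\sum_r\Delta_r^{1/s}\lesssim\Theta^2e(\ell)/h. \tag{8}$$

Now count the $i\in\mathcal I$ for which $\ell$ meets $E_i$ but is not contained in $A_i$. If some $\Delta_r\ne0$, the count is at most $2\sum_r\Delta_r^{1/s}$. Otherwise it is at most one, and if it is one then $g(\ell)\ge1/4$, so Lemma 6(i) applies. In each case the count is $O(\Theta^2e(\ell)/h)$.

The lines contained in $A_i$ have measure at most $d|A_i|$, and $|E_i|^{1-1/d}-|A_i|\ge\varepsilon|A_i|^{1-1/d}$. Integrating the count therefore gives
$$\kappa m^{1/d-1}\lesssim\sum_{i\in\mathcal I}\big(|E_i|^{1-1/d}-|A_i|\big)\lesssim\Theta^2J/h. \tag{9}$$
This proves the lemma when $s>d$.

Let $s=d\ge2$. For $1\le k\le|\mathcal I|/2$, a *window* is a set of $k$ consecutive elements of $\mathcal I$. There are at least $|\mathcal I|/2$ windows, and the union of the $E_i$ over each has volume at least $ck/m$. A line meets at most $k+\sum_r\min\{k,\Delta_r\}$ of these unions. By the Loomis-Whitney inequality,
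$$\kappa(k/m)^{1-1/d}\lesssim k+\int\sum_r\min\{k,\Delta_r\}\,d\ell.$$
Take $k_0=c_3m(\kappa/m)^d$ with $c_3$ small. Then $k_0\le|\mathcal I|/2$, and for $k\le k_0$ the term $k$ can be absorbed on the left. Multiply by $k^{1/d-1}$ and sum over the powers of two $1\le k\le k_0$. Since $d\ge2$, such sums satisfy $\sum_kk^{1/d-1}\min\{k,\Delta\}\lesssim\Delta^{1/d}$. Using (8) and adding (9), we obtain
$$\kappa m^{1/d-1}\log(2+k_0)\lesssim\Theta^2J/h.$$
The claim follows because
$$\log m\lesssim\log(2+k_0)+\log(m/\kappa)\lesssim(m/\kappa)^{1/2}\log(2+k_0).\qquad\square$$

**Theorem 2** *Let $m$ divide $N$. For $2\le m\le\sqrt N$,*
$$\mathfrak R_=(N,m)\asymp N^{-\frac{2s}{2s+d}}+\frac{m^2}{N\min\{1,\eta\}},$$
*and the estimator (1) attains this order. For $\sqrt N<m\le N/2$, $\mathfrak R_=(N,m)\asymp1$.*

**Proof:** The last statement follows from Theorem 1 and (5). Let $m\le\sqrt N$.

*Upper bound.* If $s<d$ or $s=d=1$, then $\eta=w$ and Theorem 1 applies. Otherwise, fix $(f,b)$ with $a=\max_jb_j-\min_jb_j>0$. Let $m\chi(\theta)$ be the number of gaps exceeding $t=\theta a/m$. Then $\chi\le1$ and $\int_0^\infty\chi=1$.

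Whenever $\chi(\theta)>0$, apply Lemma 7 to $(f/t,b/t)$, for which $\Theta=1/(\theta\chi(\theta))$. This gives
$$\theta^4\chi(\theta)^{7/2}\lesssim\tau:=\frac{m^2J}{a^2\min\{1,\eta\}}.$$
Therefore
$$\tfrac12\le\int_{1/2}^\infty\chi\lesssim\tau^{2/7}\int_{1/2}^\infty\theta^{-8/7}d\theta,$$
so $\tau\gtrsim1$. Thus every $R_{jk}$ is $O(m^2/\min\{1,\eta\})$, and Lemma 2 gives the upper bound.

*Lower bound.* By (4) and (5), we may assume $\eta\le1$, and must prove $\mathfrak R_=\gtrsim m^2/(N\eta)$.

If $m<2^{d+2}$, use equal slabs, $f(x)=\psi(4N^{1/(2s)}(x_1-1/m))$ and $b=(0,1,\dots,1)$. Then $\operatorname{Var}(f)\gtrsim1$ and $J\lesssim N^{-1/(2s)}\le\eta$, so Lemma 3 suffices.

Otherwise, let $M=2^{dq}$ be the largest power of $2^d$ not exceeding $m/4$. For $0\le i<2^q$ with binary expansion $i=\sum_li_l2^l$, put $z(i)=\sum_li_l2^{dl}$. Interleaving binary digits shows that
$$(i^1,\dots,i^d)\mapsto\sum_{k=1}^d2^{k-1}z(i^k)$$
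is a bijection onto $\{0,\dots,M-1\}$.

For $i\geq1$, let $\zeta_i=z(i)-z(i-1)\ge1$. Exactly $2^{q-1-l}$ of these indices are odd multiples of $2^l$, and they have $\zeta_i\le2^{dl}$. When $d=1$, all $\zeta_i$ equal $1$. Summing over $l$ gives $N^{-1/(2s)}\sum_i\zeta_i^{1/s}\lesssim\eta$ in every case. Set
$$\omega_i=c_4N^{-1/(2s)}\zeta_i^{1/s},\qquad\omega=\sum_i\omega_i\lesssim\eta,$$
with the constant $c_4$ small enough that $\omega\le1/(2d)$.

Build a smooth staircase $\phi$ on $[0,1]$ from $2^q$ plateaus of length $(1-\omega)2^{-q}$, at heights $z(i)$. Join plateaus $i-1$ and $i$ by a rescaled copy of $\psi$ of width $\omega_i$. Then
$$\int|\phi^{(s)}|^2\lesssim\sum_i\zeta_i^2\omega_i^{1-2s}\lesssim N\omega.$$
Define $f(x)=\sum_{k=1}^d2^{k-1}\phi(x_k)$, which takes values in $[0,M-1]$. It takes each integer value in this range on a set of volume at least $(1-\omega)^d/M\ge1/(2M)$, so $\operatorname{Var}(f)\gtrsim M^2$. It is an integer outside a set of volume at most $d\omega$.

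For integers $0\le v<M$, let $\Omega_v=\{v-\frac12\le f<v+\frac12\}$. The numbers $m|\Omega_v|$ are at least $2$ and sum to $m$. Round each up or down to an integer $m_v$, keeping the sum. Give $m_v$ machines the uniform distribution on $\Omega_v$ and the value $b_j=v$. The pooled density $m_v/(m|\Omega_v|)$ lies in $[1/2,3/2]$, so this is a split with equal sizes.

Finally, $M^2/N\le w^{2s}\le w\le\eta$, so
$$J\lesssim\omega+(M^2+N\omega)/N\lesssim\eta.$$
Lemma 3 gives $\mathfrak R_=\gtrsim M^2/(N\eta)\asymp m^2/(N\eta)$. □

**Remark 3** Equal sizes never move the threshold $\sqrt N$. For $s<d$ they do not improve the rate at all. For $s>d$ and $\eta\le1$, they reduce the second term by the factor $m^{1/d-1/s}$. For $s=d\ge2$, which includes planar thin-plate smoothness, the rate for $m\le\sqrt N$ is
$$N^{-2/3}+\frac{(m^2/N)^{1-1/(2d)}}{\log m}+\frac{m^2}{N}.$$

**Remark 4** The cost $\Delta^{1/s}$ of a jump of height $\Delta$ is familiar from higher-order singular perturbations (Solci 2024). Our hardest split numbers a grid so as to keep the sum of these costs small, a combinatorial problem studied in the plane by Mitchison and Durbin (1986). Lemma 7 extends this type of counting to arbitrary regions and unevenly spaced levels.

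## Conclusion

We determined the worst-case statistical cost of never comparing items across machines, for both arbitrary and equal machine sizes. Smoothness can replace the missing comparisons exactly when the average local sample is much larger than the number of machines. The results concern the expected least squares ranking risk, integer Sobolev order and a pooled density bounded above and below. We have not optimized the number of communication rounds.
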